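\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{\LARGE Minimax Regret of Channel Sensing and Access with Heterogeneous Imperfect Detectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary user senses $M$ of $N$ channels with imperfect detectors and accesses up to $K$ of those sensed free, without knowing how often each channel is free. Zhang, Jiang, Tan, and Slevinsky modeled this process as a bi-level multi-armed bandit problem and gave rules with logarithmic regret. For heterogeneous sensing, their bound is a sum over the $\binom NM$ possible sensing sets. In this paper, the minimax regret is determined at every horizon $t$ and for all $K\le M\le N/9$, up to factors that depend only on bounds on the detector quality. Homogeneous sensing is treated first, and its regret is shown to be of order $K\min\{t,\sqrt{t(N/M+\ln(M/K))}\}$. Heterogeneous sensing is then shown to behave differently. In the worst case over detectors, its regret has the same order up to an explicit horizon $t_0$, then acquires a term that grows like $\sqrt{t\ln(t/t_0)}$, and finally settles at order $\sqrt{NKt}$, where sensing more channels no longer reduces it. Two detectors that differ only in false-alarm probability already produce all of these phases. The proposed rules need no knowledge of the horizon and keep logarithmic regret on every fixed instance.
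\end{abstract}

\begin{flushleft}\textbf{\textit{Keywords}} -- Cognitive radio; imperfect sensing; heterogeneous sensing; bi-level bandit problem; minimax regret.
\end{flushleft}

\section{Introduction}\label{s:intro}

In a cognitive radio network, a secondary user looks for channels that primary users have left idle. When the channel statistics are unknown, the user has to learn them while transmitting, and the throughput lost in doing so is the \emph{regret} of a multi-armed bandit problem (MABP) \cite{Lai}. Zhang, Jiang, Tan, and Slevinsky \cite{ZJTS} added sensing errors and a limited access demand. In their \emph{bi-level MABP}, the user selects $M$ of $N$ channels to sense, and then up to $K$ sensed-free channels to access. Their Theorems 3 and 4 give regret $O(\ln t)$ for homogeneous and heterogeneous detectors, respectively. The second rule treats each of the $\binom NM$ sensing sets as an arm, and its bound has a term for every suboptimal set.

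Other work shows how to avoid enumerating sets in a regret bound. Choosing $K$ of $N$ arms with additive rewards has minimax regret of order $\sqrt{NKt}$ \cite{ABL}. Nonlinear rewards and randomly triggered observations are covered in \cite{Chen,WangChen,Liu,WCV}. Cascading bandits, whose reward is that of perfect sensing with $K=1$, have minimax regret $\sqrt{Nt}$ up to logarithmic factors \cite{Vial}. Most recently, references \cite{ZN,HG} obtain regret $O(G\sqrt{Nt}\ln^{3/2}(Nt))$ for strongly monotone stochastic optimization over $N$ independent items with reward range $G$; in our problem the range is $K$. These worst-case rates do not decrease with $M$. A rate that does, $O(\sqrt{(N/M)t\ln N})$, is known when one arm is played and $M-1$ others are observed free of charge \cite{Seldin}. In the bi-level problem observations are not free, because only sensed channels can be accessed. Observation before play is also studied in \cite{Zuo}, with exact sequential observations, and in \cite{Predictive}, with one possibly noisy measurement. The general theory of \cite{GL} concerns the coefficient of $\ln t$ on a fixed instance, and does not give worst-case rates.

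This work determines how much the additional sensing capacity is worth for learning. Two cases are considered.
\begin{itemize}
\item \emph{Homogeneous sensing.} After an initial linear phase, the minimax regret is of order $K\sqrt{t(N/M+\ln(M/K))}$. When $N/M\ge\ln(M/K)$, this is smaller than $\sqrt{NKt}$ by a factor of order $\sqrt{M/K}$.
\item \emph{Heterogeneous sensing}, our main subject. The same gain is available up to a horizon $t_0$, which is exponential in $M$ when $M/K$ is large. In the worst case the gain is then lost gradually, and we find the order of the regret throughout this transition.
\end{itemize}
To our knowledge, neither this dependence on the horizon nor a separation between the two cases was known.

Several of our tools are borrowed. The confidence widths and their peeling analysis follow the MOSS rule and its anytime version \cite{AB,DP}. Scaling the widths by a variance estimate goes back to \cite{AMS}. Weighting estimation errors by the probability that a channel is reached follows \cite{WangChen,WCV}. The change-of-measure step in the lower bounds is standard \cite{ACFS}. The additional ingredients are a rule that senses optimistically but accesses pessimistically, a dichotomy on the average channel quality, and an instance on which exploring many channels at once is costly.

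Section \ref{s:model} gives the model. Section \ref{s:partial} presents the rules and the matching lower bounds. Section \ref{s:eval} compares the resulting rates, and Section \ref{s:con} concludes. Proofs are in the appendices.

\section{System Model}\label{s:model}

We use the partial channel sensing model of \cite{ZJTS}, with $1\le K\le M<N$. In each slot, Channel $i$ is free with unknown probability $\theta_i\in[0,1]$. Its detector has known detection probability $P_d^i$ and false-alarm probability $P_f^i$. Channel states and sensing errors are independent across channels and slots. The user senses $M$ channels, accesses up to $K$ of those sensed free, and learns from an acknowledgement (ACK) whether each accessed channel was really free. Each successful transmission earns reward 1. We assume that the detectors are imperfect but informative:
\begin{equation}\label{e:class}
P_d^i\le \bar P<1,\qquad P_d^i-P_f^i\ge\gamma>0,\qquad i=1,\dots,N.
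\end{equation}
Write $b=1-\bar P$, $x^+=\max\{x,0\}$, and $\ln_+x=(\ln x)^+$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\bar P$ and $\gamma$ and may change from line to line.

Let $X_i=1$ mean that Channel $i$ is sensed free. This has probability $f_i=(1-P_f^i)\theta_i+(1-P_d^i)(1-\theta_i)$. Given $X_i=1$, the channel is free with probability $v_i=(1-P_f^i)\theta_i/f_i$, which we call its \emph{value}. The map $\theta_i\mapsto v_i$ is an increasing bijection of $[0,1]$, so an instance is described by $\mathbf v=(v_1,\dots,v_N)$. Direct calculation gives
\begin{equation}\label{e:phi}
f_i=\varphi_i(v_i),\qquad \frac1{\varphi_i(v)}=\frac{v}{1-P_f^i}+\frac{1-v}{1-P_d^i},
\end{equation}
and hence
\begin{equation}\label{e:basic}
\varphi_i\ge b,\qquad b\gamma\le\varphi_i'\le 1/b,\qquad bv_i\le\theta_i\le v_i,\qquad 1-f_i\ge\gamma(1-v_i).
\end{equation}

If the set $\cM$ is sensed, the best expected reward $r(\cM;\mathbf v)$ is the expected sum of the $K$ largest numbers among $v_iX_i$, $i\in\cM$. The genie-aided rule earns $r^*(\mathbf v)=\max_{\cM}r(\cM;\mathbf v)$ per slot. Both quantities are nondecreasing in every $v_i$. The regret $R(t)$ of a rule is $t\,r^*(\mathbf v)$ minus its expected reward in the first $t$ slots, so $R(t)\le Kt$. For given detectors, the \emph{minimax regret} is
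\[
R^*(t)=\inf_{\text{rules}}\ \sup_{\mathbf v}R(t),
\]
where the rules may be randomized and may know $t$.

Our rules choose a \emph{list} $\sigma$ in each slot, that is, an ordered set of $M$ channels. They sense these channels and access the first $K$ that are sensed free, or all the sensed-free ones if there are fewer. Let $r(\sigma;\mathbf v)$ be the expected reward of a list. Sorting $\cM$ by decreasing value attains $r(\cM;\mathbf v)$. Let $\Delta$ be the smallest positive value of $r^*(\mathbf v)-r(\sigma;\mathbf v)$ over lists. If there is no such value, our rules have zero regret.

\section{Partial Channel Sensing: Rules and Lower Bounds}\label{s:partial}

For a parameter $\psi\ge1$, the confidence width used at Slot $j$, for $n$ samples with variance proxy $w$, is
\begin{equation}\label{e:beta}
\beta_j(n,w)=\sqrt{\frac{8w}{n}\ln_+\frac{wj}{n\psi}}.
\end{equation}
The \emph{sensing estimate} $\hat v_i$ is obtained by taking the fraction of sensings in which Channel $i$ appeared free, clipping it to $[1-P_d^i,1-P_f^i]$, and applying $\varphi_i^{-1}$. Put
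\[
w_0=\frac1{(2b\gamma)^2},\qquad \ell=\ln\frac MK,\qquad \Psi_0=\frac NM+\ell .
\]

\subsection{Homogeneous Sensing}

When all detectors are equal, the best list consists of the $M$ channels of largest value, in decreasing order. Algorithm \ref{a:rank} treats the two levels differently. It senses by upper confidence bounds, but gives access priority only to channels whose lower confidence bound is high. The remaining channels are shuffled, so each of them is observed while being accessed with probability only $O(K/M)$. No ACKs are used.

\begin{algorithm}[ht]
\caption{Ranking Rule (with $\psi=\Psi_0$)}\label{a:rank}
\begin{algorithmic}[1]
\FOR{each Slot $j=1,2,\dots$}
\STATE For each Channel $i$, sensed $n_i$ times so far, set
$\overline v_i=\min\{1,\hat v_i+\beta_j(n_i,w_0)\}$ and $\underline v_i=\hat v_i-\sqrt{2w_0\ell/n_i}$. If $n_i=0$, set $\overline v_i=1$ and $\underline v_i=0$.
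\STATE Select $M$ channels with the largest $\overline v_i$, and let $\tau$ be the smallest $\overline v_i$ among them.
\STATE Give every channel the score $s_i=\max\{\tau,\underline v_i\}$.
\STATE List the selected channels by decreasing score, breaking ties uniformly at random, and use this list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:homup}
With homogeneous sensing, Algorithm \ref{a:rank} satisfies, for every instance and every $t$,
\[
R(t)\le CK\min\{t,\sqrt{t\Psi_0}\}\qquad\text{and}\qquad R(t)\le \frac{CK^2\Psi_0}{\Delta}\ln(e+t).
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p:homup}.\end{IEEEproof}

\begin{theorem}\label{t:homlow}
If $M\le N/9$ and at least $N/3$ channels share a detector, then $R^*(t)\ge cK\min\{t,\sqrt{t\Psi_0}\}$ for every $t$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p:homlow}.\end{IEEEproof}

\subsection{Heterogeneous Sensing}

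With different detectors, ranking by value is no longer optimal. A channel of slightly lower value may be sensed free more often, and this matters when fewer than $K$ channels appear free. Define
\begin{equation}\label{e:t0}
\pi=\Prob(\Bin(M,b)<K),\qquad t_0=\frac{NM}{\pi^2},\qquad L(t)=\ln_+\frac t{t_0},
\end{equation}
and
\begin{equation}\label{e:Psi}
\Psi(t)=\frac NK\min\Big\{1,\frac{K+L(t)}M\Big\}+\ln\frac MK .
\end{equation}
The function $\Psi$ is nondecreasing. It equals $\Psi_0$ for $t\le t_0$, and is of order $N/K$ for $t\ge t_0e^M$.

Our rule rests on a dichotomy. If the average channel value is large, the best channels are sensed free often enough that ranking loses little. If it is small, ACKs have small variance on average, and Algorithm \ref{a:opt} learns quickly from them. Algorithm \ref{a:main} tests which case holds. It uses the constant $C_1=\frac4{b\gamma}\ln\frac{e^2}b$. Each call to a subroutine starts with empty records and its own slot counter.

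\begin{algorithm}[ht]
\caption{Optimistic Rule (with parameters $\psi$ and $w_1,\dots,w_N$)}\label{a:opt}
\begin{algorithmic}[1]
\FOR{each Slot $j=1,2,\dots$}
\STATE For each Channel $i$, accessed $m_i$ times so far with success fraction $\check v_i$, set $s_i=\min\{1,\check v_i+\beta_j(m_i,w_i)\}$. If $m_i=0$, set $s_i=1$.
\STATE Choose $\cM$ to maximize $r(\cM;\mathbf s)$, list it by decreasing $s_i$, and use this list.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Channel Sensing and Access with Heterogeneous Sensing}\label{a:main}
\begin{algorithmic}[1]
\FOR{consecutive blocks of $T=1,2,4,\dots$ slots}
\STATE Set $\mu=\min\{1,C_1(K+L(T))/M\}$ and $\eta=\sqrt{N\mu/(KT)}$.
\IF{$\mu=1$}
\STATE Leave the loop and run Algorithm \ref{a:opt} forever, with $\psi=N/K$ and all $w_i=1$.
\ELSIF{$T\le NM^8$}
\STATE Run Algorithm \ref{a:rank} for the block.
\ELSE
\STATE Using $\lceil N/M\rceil\lceil1/\eta\rceil$ slots with fixed lists, form a sensing estimate $\tilde v_i$ of every channel from $\lceil1/\eta\rceil$ samples.
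\STATE If $\frac1N\sum_i\tilde v_i\ge2\mu$, finish the block with Algorithm \ref{a:rank}. Otherwise finish it with Algorithm \ref{a:opt}, with $\psi=N\mu/K$ and $w_i=\tilde v_i+\mu$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:hetup}
For any detectors satisfying (\ref{e:class}), every instance, and every $t$, Algorithm \ref{a:main} satisfies
\[
R(t)\le CK\min\{t,\sqrt{t\Psi(t)}\}\qquad\text{and}\qquad R(t)\le\frac{CNK}{\Delta}\ln(e+t)+Ne^{CM}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p:hetup}.\end{IEEEproof}

The growth of $\Psi(t)$ cannot be avoided. This is so even when the detectors are tuned to a common target detection probability, as in \cite{Liang}, and differ only in false alarms.

\begin{theorem}\label{t:hetlow}
Let $M\le N/9$, and suppose that two distinct detectors are each used on at least $N/3$ channels. The constants below may also depend on these two detectors.
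\begin{enumerate}
\item[(a)] If both have detection probability $\bar P$, then $R^*(t)\ge cK\min\{t,\sqrt{t\Psi(t)}\}$ for every $t$.
\item[(b)] For any two distinct detectors, $R^*(t)\ge c\sqrt{NKt}$ for all $t\ge Ne^{CM}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{p:hetlow}.\end{IEEEproof}

In the hard instance, $K$ slightly better channels are hidden among channels of the type that is sensed free less often. Sensing many channels of that type displaces channels of the other type. The resulting loss per slot is tiny, but at long horizons it outweighs the benefit of learning faster.

\section{Performance Evaluation}\label{s:eval}

The evaluation here is analytical. Fix $0<\gamma<\bar P<1$, and apply Theorem \ref{t:hetlow}(a) with false-alarm probabilities $0$ and $\bar P-\gamma$. Together with Theorem \ref{t:hetup}, this gives our main result: for all $K\le M\le N/9$ and all $t$,
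\begin{equation}\label{e:main}
cK\min\{t,\sqrt{t\Psi(t)}\}\ \le\ \sup_{\text{detectors satisfying (\ref{e:class})}}R^*(t)\ \le\ CK\min\{t,\sqrt{t\Psi(t)}\}.
\end{equation}
Table \ref{tab} lists the phases. All entries are tight up to constants.

\begin{table}[ht]
\centering
\caption{Order of the minimax regret}\label{tab}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\hline
Horizon & Homogeneous & Heterogeneous (worst case)\\
\hline
$t\le\Psi_0$ & $Kt$ & $Kt$\\
$\Psi_0\le t\le t_0e^K$ & $K\sqrt{t\Psi_0}$ & $K\sqrt{t\Psi_0}$\\
$t_0e^K\le t\le t_0e^M$ & $K\sqrt{t\Psi_0}$ & $\sqrt{Kt\left(\frac NM\ln\frac t{t_0}+K\ln\frac MK\right)}$\\
$t\ge t_0e^M$ & $K\sqrt{t\Psi_0}$ & $\sqrt{NKt}$\\
\hline
\end{tabular}
\end{table}

For example, let $K=1$ and $M=N/9$, so that $t_0=NM\bar P^{-2M}$. For $\ln N\le t\le t_0$, the heterogeneous regret is of order $\sqrt{t\ln N}$, whereas the rates of \cite{Vial,ZN,HG} are at least $\sqrt{Nt}$. After $t_0e^M$ it is of order $\sqrt{Nt}$, while the homogeneous regret stays at $\sqrt{t\ln N}$.

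Both rules retain the $O(\ln t)$ guarantee of \cite{ZJTS}, with no sum over sensing sets. Since $\Delta$ is a gap between lists, we do not claim that our coefficient of $\ln t$ is smaller on every instance. Algorithm \ref{a:rank} needs only sorting. Step 3 of Algorithm \ref{a:opt} is a maximization over sensing sets, for which we claim no polynomial-time implementation.

\section{Conclusion}\label{s:con}

The minimax regret of partial channel sensing has been determined at every horizon, for homogeneous detectors and for the worst heterogeneous detectors of a given quality. Extra sensing capacity speeds up learning permanently in the first case. In the second case the gain erodes in proportion to $\ln(t/t_0)$ and eventually disappears. Open questions include the exact transition for prescribed detectors with unequal detection probabilities, the range $M>N/9$, and the best dependence of the constants on $\bar P$ and $\gamma$.

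\appendices

\section{Preliminary Lemmas}\label{p:pre}

Under the true instance $\mathbf v$, let $q_i(\sigma)$ be the probability that list $\sigma$ accesses Channel $i$, so that $\sum_iq_i(\sigma)\le K$. Fix an optimal list $\sigma^*$ and put $q_i^*=q_i(\sigma^*)$.

\begin{lemma}\label{l:sens}
If $\mathbf s\in[0,1]^N$ and $\sigma$ is sorted by decreasing $s_i$, then
\[
r^*(\mathbf v)-r(\sigma;\mathbf v)\le r^*(\mathbf s)-r(\sigma;\mathbf s)+\frac2{b^2}\sum_i\big[q_i^*(v_i-s_i)^++q_i(\sigma)(s_i-v_i)^+\big].
\]
\end{lemma}
\begin{IEEEproof}
Consider Channel $i$ in a list. It is \emph{reached} if fewer than $K$ earlier channels are sensed free. The probability $u$ of this event depends only on the earlier channels. If Channel $i$ is reached and sensed free, it is accessed and displaces at most one later channel. Let $\omega$ be the conditional expected value of the displaced channel, counted as 0 if there is none. Changing the parameter of Channel $i$ from $v_i$ to $z$ changes the reward of the list by
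\begin{equation}\label{e:one}
u\big[(\varphi_i(z)-\varphi_i(v_i))(z-\omega)+\varphi_i(v_i)(z-v_i)\big].
\end{equation}
By (\ref{e:basic}), this has absolute value at most $(2/b)u|z-v_i|$. We change the parameters one at a time, from the last position to the first. Then $u$ is always the true probability of being reached, which is at most $1/b$ times the true access probability.

For $\sigma$, take $z=s_i$. The later parameters are at most $s_i$, so $\omega\le s_i$, and (\ref{e:one}) is nonpositive when $s_i\le v_i$. Hence
\[
r(\sigma;\mathbf s)-r(\sigma;\mathbf v)\le\frac2{b^2}\sum_iq_i(\sigma)(s_i-v_i)^+ .
\]
For $\sigma^*$, take $z=z_i=\min\{s_i,v_i\}$. By monotonicity of $r^*$,
\[
r^*(\mathbf s)\ge r^*(\mathbf z)\ge r(\sigma^*;\mathbf z)\ge r^*(\mathbf v)-\frac2{b^2}\sum_iq_i^*(v_i-s_i)^+ .
\]
Combining the two inequalities proves the lemma.
\end{IEEEproof}

We may generate the observations from independent i.i.d.\ sequences. The $n$th sensing of Channel $i$ reads the $n$th entry of a Bernoulli$(f_i)$ sequence, and its $n$th access reads the $n$th entry of a Bernoulli$(v_i)$ sequence. Let $\hat v_{i,n}$ and $\check v_{i,n}$ be the estimates from $n$ entries.

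The maximal Chernoff bound states that a Bernoulli$(p)$ sample mean lies beyond a level $q\ne p$ at some sample size $n'\ge n$ with probability at most $e^{-n\,\kl(q,p)}$, where $\kl$ is the binary relative entropy. It follows from Ville's inequality for the likelihood ratio of $q$ against $p$. Consider the condition
\begin{equation}\label{e:tail}
\Prob(e_{n'}>z\text{ for some }n'\ge n)\le e^{-nz^2/(2w)}\qquad(n\ge1,\ z>0).
\end{equation}
By $\kl(q,p)\ge2(q-p)^2$ and (\ref{e:basic}), it holds for $e_n=\pm(\hat v_{i,n}-v_i)$ with $w=w_0$. By $\kl(q,p)\ge(q-p)^2/(2\max\{p,q\})$, it holds for $e_n=v_i-\check v_{i,n}$ with any positive $w\ge v_i$.

In the rest of the upper-bound proofs, $T$ is a horizon, $\eta\in[\sqrt{\psi/T},1]$, and $J=\ln(e\eta\sqrt{T/\psi})\ge1$.

\begin{lemma}\label{l:conc}
Suppose (\ref{e:tail}) holds, and let $x\ge0$. Then
\begin{align}
\sum_{j\ge1}E\Big[\Big(\sup_{n\ge1}\{e_n-\beta_j(n,w)\}-\eta\Big)^+\Big]&\le \frac{C\psi}\eta,\label{e:c1}\\
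\sum_{n\ge1}E\big[(e_n-\sqrt{2wx/n}-\eta)^+\big]&\le\frac{2we^{-x}}\eta.\label{e:c2}
\end{align}
Moreover, for every $w>0$ and every Channel $i$,
\begin{equation}\label{e:c3}
\sum_{n\ge1}(\beta_T(n,w)-\eta)^+\le\frac{CwJ}\eta,\qquad
\sum_{n\ge1}E[(\check v_{i,n}-v_i-\eta)^+]\le\frac{2v_i}\eta+2\ln\frac1\eta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\epsilon_j=\sqrt{\psi/j}$. The width $\beta_j(n,w)$ is nonincreasing in $n$. By (\ref{e:tail}), the probability that $e_n-\beta_j(n,w)>z$ for some $n\in[2^l,2^{l+1})$ is at most
\[
\exp\Big(-\frac{2^l\big(z^2+\beta_j(2^{l+1},w)^2\big)}{2w}\Big)\le4\Big(\frac{\epsilon_j}z\Big)^4x_l^2e^{-x_l/2},\qquad x_l=\frac{2^lz^2}w .
\]
The sum over $l\ge0$ is at most $C(\epsilon_j/z)^4$. Thus the $j$th term of (\ref{e:c1}) is at most $C\min\{\epsilon_j,\epsilon_j^4/\eta^3\}$. Using the first bound for $j\le\psi/\eta^2$ and the second for larger $j$ gives (\ref{e:c1}).

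Since $\sum_{n\ge1}e^{-ny}\le1/y$, the left side of (\ref{e:c2}) is at most
\[
\sum_{n\ge1}\int_\eta^\infty e^{-x-nz^2/(2w)}\,dz\le e^{-x}\int_\eta^\infty \frac{2w}{z^2}\,dz .
\]
In the same way, $\Prob(\check v_{i,n}-v_i>z)\le e^{-nz^2/(2(v_i+z))}$ bounds the second sum in (\ref{e:c3}) by $\int_\eta^12(v_i+z)z^{-2}dz$.

For the first sum in (\ref{e:c3}), compare with an integral and substitute $n=wy/\eta^2$. The sum is at most
\[
\frac w\eta\int_0^\infty\Big[\big(\sqrt{16J/y}-1\big)^++\sqrt{8\ln_+(1/y)/y}\Big]dy\le\frac w\eta(16J+C),
\]
where we used $\int_0^\infty(\sqrt{B/y}-1)^+dy=B$.
\end{IEEEproof}

Consider a rule that, at Slot $j$, computes scores $\mathbf s(j)$ from the past and uses a list $\sigma_j$ sorted by them. Define $\Lambda_j=r^*(\mathbf s(j))-r(\sigma_j;\mathbf s(j))$ and
\[
D_i^-=\sum_{j\le T}E[(v_i-s_i(j)-2\eta)^+],\qquad D_i^+=\sum_{j\le T}E[q_i(\sigma_j)(s_i(j)-v_i-2\eta)^+].
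\]
Let $D=\sum_i(q_i^*D_i^-+D_i^+)$.

\begin{lemma}\label{l:regret}
Such a rule satisfies
\begin{equation}\label{e:dec}
R(T)\le CK\eta T+CD+\sum_{j\le T}E[\Lambda_j].
\end{equation}
If $\Lambda_j=0$ always, and $D\le CK\psi J/\eta$ for all admissible $\eta$, then $R(T)\le CK\sqrt{\psi T}$ and $R(T)\le CK^2\psi\ln(e+T)/\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta_j=r^*(\mathbf v)-r(\sigma_j;\mathbf v)$, so that $R(T)=\sum_{j\le T}E[\Delta_j]$. Lemma \ref{l:sens} gives
\begin{equation}\label{e:clip}
\sum_{j\le T}E\big[(\Delta_j-\Lambda_j-8K\eta/b^2)^+\big]\le2D/b^2,
\end{equation}
which implies (\ref{e:dec}). For the square-root bound, take $\eta=\sqrt{\psi/T}$ if $T\ge\psi$, and use $R(T)\le KT$ otherwise.

For the logarithmic bound, take $\eta=b^2\Delta/(16K)\le1$. If $\eta<\sqrt{\psi/T}$, the square-root bound is already at most $CK\psi/\eta$. Otherwise $\eta$ is admissible. Each $\Delta_j$ is 0 or at least $\Delta$, so $\Delta_j\le2(\Delta_j-\Delta/2)^+$. Then (\ref{e:clip}) gives $R(T)\le CK\psi J/\eta$, and $J\le\ln(e\sqrt T)$.
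\end{IEEEproof}

\section{Proof of Theorem \ref{t:homup}}\label{p:homup}

We first show that, for arbitrary detectors satisfying (\ref{e:class}), Algorithm \ref{a:rank} has
\begin{equation}\label{e:rankD}
D_i^-\le\frac{C\Psi_0}\eta,\qquad D_i^+\le\frac{CKJ}{M\eta}\qquad\text{for every }i .
\end{equation}
Note that an unsensed channel has $\underline v_i\le\overline v_i\le\tau$, and hence score $\tau$. So the list always consists of $M$ channels with the largest scores. Note also that each value of $n_i$ occurs in at most one slot in which Channel $i$ is sensed.

\emph{Underestimation.} When Channel $i$ is not sensed, $s_i\ge\overline v_i$. By (\ref{e:c1}) with $e_n=v_i-\hat v_{i,n}$, these slots contribute at most $C\Psi_0/\eta$ to $D_i^-$. When it is sensed, we use $s_i\ge\underline v_i$. By (\ref{e:c2}) with $x=0$, these slots contribute at most
\[
1+\sum_{n\ge1}E[(v_i-\hat v_{i,n}-\eta)^+]+\sum_{n\ge1}\big(\sqrt{2w_0\ell/n}-\eta\big)^+\le1+\frac{2w_0(1+\ell)}\eta .
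\]
Since $1+\ell\le\Psi_0$, the first bound in (\ref{e:rankD}) follows.

\emph{Overestimation.} Only slots in which Channel $i$ is sensed contribute to $D_i^+$. If $s_i>\tau$, then $s_i=\underline v_i$. By (\ref{e:c2}) with $x=\ell$, such slots contribute at most $2w_0K/(M\eta)$.

The sensed channels with $s_i=\tau$ fill the last positions of the list in uniformly random order. Position $k$ is reached with probability at most $p_k=\Prob(\Bin(k-1,b)<K)$. These numbers are nonincreasing, and $b\sum_{k\le M}p_k=E[\min\{K,\Bin(M,b)\}]\le K$. Their average over any final segment is therefore at most $K/(bM)$. So, given the past, such a channel has expected access probability at most $K/(bM)$. It also has $s_i=\tau\le\overline v_i$. By $\beta_j\le\beta_T$, (\ref{e:c2}), and (\ref{e:c3}), these slots contribute at most
\[
\frac K{bM}\Big(1+\sum_{n\ge1}E[(\hat v_{i,n}-v_i-\eta)^+]+\sum_{n\ge1}(\beta_T(n,w_0)-\eta)^+\Big)\le\frac{CKJ}{M\eta}.
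\]
This proves (\ref{e:rankD}), and thus $D\le CK\Psi_0J/\eta$.

With homogeneous sensing, $r(\cM;\mathbf s)$ is a symmetric nondecreasing function of the scores in $\cM$. Hence $\Lambda_j=0$, and Lemma \ref{l:regret} completes the proof.

\section{Proof of Theorem \ref{t:homlow}}\label{p:homlow}

Let $\cA$ be a set of at least $N/3$ channels with a common detector, and put $c_0=b^2/6$. A \emph{base instance} is one in which all channels of $\cA$ have a common value $v_0\in(0,c_0]$, all other values are at most $v_0$, and some optimal sensing set contains at least $K$ channels of $\cA$.

Let $0<\epsilon\le c_0$. For $H\subset\cA$ with $|H|\le K$, \emph{instance $H$} is obtained by raising the values in $H$ to $v_0+\epsilon$. A subscript $H$ refers to this instance. Let $f_0$ and $f_+$ be the sensed-free probabilities in $\cA$ at values $v_0$ and $v_0+\epsilon$. Let $T_i$ be the number of times Channel $i$ is sensed in $t$ slots.

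We use the following identity. Adding Channel $i$ to a set raises the expected sum of the $K$ largest $v_lX_l$ by
\begin{equation}\label{e:add}
f_i\,E[(v_i-W)^+],
\end{equation}
where $W$ is the $K$th largest $v_lX_l$ in that set, padded with zeros if necessary.

\begin{lemma}\label{l:test}
Let $M\le N/9$. For every $H$ and every sensing set $\cM$,
\begin{equation}\label{e:loss}
r_H^*-r_H(\cM)\ge r_\emptyset^*-r_\emptyset(\cM)+f_+\epsilon\Big(|H|-\frac76|H\cap\cM|\Big).
\end{equation}
Moreover, there is a constant $c_1>0$ with the following property. Suppose a rule has $\sum_{i\in\cA}E_H[T_i]\le mt$ whenever $|H|=K-1$, and
\begin{equation}\label{e:info}
\epsilon^2t\,(m+K/v_0)\le c_1N .
\end{equation}
Then its regret is at least $bK\epsilon t/8$ on some instance with $|H|=K$.
\end{lemma}
\begin{IEEEproof}
Raise the channels of $H\cap\cM$ one at a time. At each step, fewer than $K$ other channels have value above $v_0$, so $0\le W\le v_0$ in (\ref{e:add}). The reward increases by $f_+\epsilon+(f_+-f_0)E[v_0-W]$. Since $0\le f_+-f_0\le\epsilon/b\le f_+\epsilon/b^2$, this increase lies between $f_+\epsilon$ and $\frac76f_+\epsilon$. By symmetry, some optimal set of the base instance contains $H$, so $r_H^*\ge r_\emptyset^*+f_+\epsilon|H|$. This proves (\ref{e:loss}).

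Now choose $H$ uniformly among the $K$-subsets of $\cA$, choose $i$ uniformly in $H$, and let $H'=H\setminus\{i\}$. Given $H'$, the channel $i$ is uniform over at least $N/3-K\ge2N/9\ge2M$ channels. So the average of $E_{H'}[T_i]$ is at most $t/2$.

Let $A_i$ be the number of accesses to Channel $i$. By the chain rule, the relative entropy of the history under $H'$ with respect to that under $H$ is
\[
E_{H'}[T_i]\,\kl(f_0,f_+)+E_{H'}[A_i]\,\kl(v_0,v_0+\epsilon).
\]
By $\kl(p,q)\le(p-q)^2/(q(1-q))$ and (\ref{e:basic}), the two divergences are at most $C\epsilon^2$ and $2\epsilon^2/v_0$. Since $\sum_iA_i\le Kt$, the average relative entropy is at most $C\epsilon^2t(m+K/v_0)/N$, which is at most $1/8$ for small enough $c_1$. Pinsker's and Jensen's inequalities then bound the average of $E_H[T_i]$ by $t/2+t/4$.

Any rule earns at most $r_H(\cM)$ in conditional expectation when it senses $\cM$. By (\ref{e:loss}), the average regret is at least $f_+\epsilon Kt(1-\frac76\cdot\frac34)\ge bK\epsilon t/8$.
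\end{IEEEproof}

To prove the theorem, take $v_0=c_0$ and give value 0 to all channels outside $\cA$. This is a base instance. Lemma \ref{l:test} with $m=M$ and $\epsilon=c\min\{1,\sqrt{N/(Mt)}\}$ gives
\begin{equation}\label{e:low1}
R^*(t)\ge cK\min\{t,\sqrt{tN/M}\}.
\end{equation}

It remains to obtain the term $\ell$. Let $\ell'=\ln(N/K)\ge\ell$. If $\sqrt5e^{-\ell'/4}>b/2$, then $\ell\le C$ and (\ref{e:low1}) suffices. So assume the opposite, and take $\epsilon=c\min\{1,\sqrt{\ell'/t}\}$.

Draw $(H,i,H')$ as above. The instances $H$ and $H'$ differ only in $\theta_i$. By (\ref{e:basic}), the difference is at most $\epsilon/(b\gamma)$, and $\theta_i\in[bc_0,c_0]$ under $H'$. For small $c$, the likelihood ratio of the $t$ true states of Channel $i$ therefore has second moment at most $(1+C\epsilon^2)^t\le e^{\ell'/2}$ under $H'$.

Fix a slot. The average probability under $H'$ that Channel $i$ is accessed in it is at most $K/(2N/9)\le5e^{-\ell'}$. By the Cauchy--Schwarz and Jensen inequalities, the average probability under $H$ is at most $\sqrt5e^{-\ell'/4}\le b/2$.

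Under $H$, the expected reward of the slot equals
\[
v_0\,E[\text{number of accesses in }\cA]+\epsilon\,E[\text{number of accesses in }H].
\]
A list that starts with $H$ and continues in $\cA$ maximizes the first expectation, and makes the second equal to $Kf_+\ge Kb$. For the given rule, the second expectation averages at most $Kb/2$. Hence $R^*(t)\ge bK\epsilon t/2\ge cK\min\{t,\sqrt{t\ell}\}$. Together with (\ref{e:low1}), this proves the theorem.

\section{Proof of Theorem \ref{t:hetup}}\label{p:hetup}

\emph{Step 1: the ranking rule with heterogeneous detectors.} Let $v_{\rm av}=\frac1N\sum_iv_i$ and $\pi'=\pi(e/b)^K$. Suppose $M\ge C_1K$. The Chernoff bound $\pi\le e^KE[e^{-\Bin(M,b)}]\le e^{K-bM/2}$ gives
\begin{equation}\label{e:pi}
\pi'\le e^{-bM/4}\le1 .
\end{equation}
We claim that Algorithm \ref{a:rank} satisfies
\begin{equation}\label{e:rankhet}
R(T)\le CK\sqrt{T\Psi_0}+\frac{CKT}M\,\pi'e^{-b\gamma Mv_{\rm av}/2}.
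\end{equation}
This is trivial for $T<\Psi_0$. Otherwise take $\eta=\sqrt{\Psi_0/T}$. By (\ref{e:dec}) and (\ref{e:rankD}), only $\sum_jE[\Lambda_j]$ remains to be bounded.

Fix a slot, and draw sensing results for all $N$ channels from the instance $\mathbf s=\mathbf s(j)$. Let $Y$ count the listed channels that are sensed free, and let $V$ be the sum of the listed scores. Listed scores are at least $\tau$, and all others equal $\tau$. If $Y\ge K$, the list collects the $K$ largest $s_iX_i$ among all channels. If $Y<K$, it falls short of their sum by at most $K\tau\le KV/M$. Hence $\Lambda_j\le(KV/M)\Prob(Y<K)$.

Compare the $M$ listed results with i.i.d.\ Bernoulli$(b)$ variables. A sensed-free channel contributes a factor of at most $1/b$ to the likelihood ratio. Since $\varphi_i(s_i)\ge b+b\gamma s_i$, any other channel contributes at most $e^{-b\gamma s_i}$. On $\{Y<K\}$, the ratio is thus at most $b^{-K}e^{-b\gamma(V-K)}$. It follows that
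\[
\Lambda_j\le\frac KM\,G(V),\qquad G(V)=\pi'Ve^{-b\gamma V}\le C\pi'e^{-b\gamma V/2}.
\]
By (\ref{e:pi}), $G$ is 1-Lipschitz on $[0,\infty)$. Put $Z=\frac MN\sum_i(v_i-s_i)^+$. The list holds the $M$ largest scores, so $V+Z\ge Mv_{\rm av}$. Using $G(V)\le G(V+Z)+Z$, we obtain
\[
\Lambda_j\le\frac{CK}M\,\pi'e^{-b\gamma Mv_{\rm av}/2}+\frac KN\sum_i(v_i-s_i(j))^+ .
\]
Finally, $\sum_{j\le T}E[(v_i-s_i(j))^+]\le2\eta T+D_i^-\le C\sqrt{T\Psi_0}$ for every $i$. This proves (\ref{e:rankhet}).

\emph{Step 2: the optimistic rule.} Algorithm \ref{a:opt} has $\Lambda_j=0$. If $w_i\ge v_i$, then (\ref{e:c1}) applies to $e_n=v_i-\check v_{i,n}$. So in all cases
\begin{equation}\label{e:optm}
D_i^-\le C\psi/\eta+T\,I_{\{w_i<v_i\}},
\end{equation}
where $I$ denotes an indicator. Since $q_i(\sigma_j)$ is the conditional probability of accessing Channel $i$, it can be replaced in $D_i^+$ by the indicator of that access. Each value of $m_i$ occurs in at most one slot with such an access. Thus (\ref{e:c3}) gives
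\begin{equation}\label{e:optp}
D_i^+\le1+\frac{Cw_iJ+2v_i}\eta+2\ln\frac1\eta .
\end{equation}
With $\psi=N/K$ and all $w_i=1$, these bounds give $D\le CNJ/\eta$. Lemma \ref{l:regret} then yields
\begin{equation}\label{e:final}
R(T)\le C\sqrt{NKT},\qquad R(T)\le\frac{CNK}\Delta\ln(e+T).
\end{equation}

\emph{Step 3: one block with $\mu<1$.} Here $M\mu=C_1(K+L(T))$ and $M>C_1K$. We show that the block has regret at most $CK\sqrt{T\Psi(T)}$. Expected losses per slot are nonnegative, so a bound for $T$ slots also covers a subroutine that runs for fewer.

If $T\le NM^8$, then by (\ref{e:pi}) the last term of (\ref{e:rankhet}) is at most
\[
CK\sqrt{NT}\,M^3e^{-bM/4}\le CK\sqrt{NT/M},
\]
as required.

Now let $T>NM^8$, with $\eta$ as in Algorithm \ref{a:main}. Since $K/M\le\mu<1$,
\[
\eta\le M^{-4}\le\mu^4,\qquad \frac{N\mu}\eta=K\eta T\le CK\sqrt{T\Psi(T)}.
\]
The estimation slots cost at most $4NK/(M\eta)\le4N\mu/\eta$. By (\ref{e:tail}), $E[(\tilde v_i-v_i)^4]\le C\eta^2$. By Jensen's inequality the same bound holds for the average of these errors. Markov's inequality and $\eta\le\mu^4$ give
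\begin{equation}\label{e:pilot}
\Prob(|\tilde v_i-v_i|>\mu)\le C\eta,\qquad \Prob\Big(\Big|\frac1N\sum_i\tilde v_i-v_{\rm av}\Big|>\mu\Big)\le C\eta .
\end{equation}

Consider the regret incurred when Algorithm \ref{a:rank} is chosen. If $v_{\rm av}<\mu$, this choice has probability at most $C\eta$, and costs at most $CK\eta T$ in expectation. If $v_{\rm av}\ge\mu$, the definitions of $C_1$ and $L(T)$ give
\[
\pi'e^{-b\gamma Mv_{\rm av}/2}\le\pi e^{-L(T)/2}\le\sqrt{NM/T}.
\]
Then the right side of (\ref{e:rankhet}) is at most $CK\sqrt{T\Psi_0}$.

When Algorithm \ref{a:opt} is chosen, we have $\eta=\sqrt{\psi/T}$, $J=1$, and $\sum_iw_i\le3N\mu$. Also $v_i\le w_i+I_{\{w_i<v_i\}}$, and $\ln(e/\eta)\le2/\sqrt\eta\le2\mu/\eta$. Given the estimates $\tilde v_i$, inequalities (\ref{e:dec}), (\ref{e:optm}), and (\ref{e:optp}) bound the regret by
\[
CK\eta T+C\sum_i\Big(q_i^*T+\frac1\eta\Big)I_{\{w_i<v_i\}}.
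\]
By (\ref{e:pilot}), the last sum has expectation at most $C(K\eta T+N)$, and $N\le N\mu/\eta=K\eta T$. This completes Step 3.

\emph{Step 4: all blocks.} A block of length $T$ starts at Slot $T$. Since $\Psi$ is nondecreasing, the blocks with $\mu<1$ that start by Slot $t$ cost at most $CK\sqrt{t\Psi(t)}$ in total. If the final stage with $\mu=1$ has started by Slot $t$, then $\Psi(t)\ge N/(C_1K)$, and (\ref{e:final}) bounds its regret by $CK\sqrt{t\Psi(t)}$ as well. With $R(t)\le Kt$, this proves the first bound.

A block with $\mu<1$ has $L(T)<M$. Since $\pi\ge\bar P^M$, its length is less than $NM\bar P^{-2M}e^M$. All such blocks together therefore cost at most $Ne^{CM}$. Adding the second bound in (\ref{e:final}) completes the proof.

\section{Proof of Theorem \ref{t:hetlow}}\label{p:hetlow}

\emph{Step 1: a base instance that penalizes wide exploration.} Let $\cA$ and $\cB$ be the channels that use the two detectors, with functions $\varphi_{\cA}$ and $\varphi_{\cB}$ as in (\ref{e:phi}). Suppose $v_0\in(0,c_0]$ satisfies
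\[
\Gamma=\varphi_{\cB}(v_0)-\varphi_{\cA}(v_0)>0 .
\]
Give value $v_0$ to $\cA$, value $y=v_0-\delta$ to $\cB$, and value 0 to all other channels, where $\delta\in[0,v_0]$ is chosen below. Write $f_0=\varphi_{\cA}(v_0)$ and $f_{\cB}=\varphi_{\cB}(y)$.

Let $\rho(h)$ be the reward of a set with $h$ channels of $\cA$ and $M-h$ channels of $\cB$. No sensing set with exactly $h$ channels of $\cA$ earns more. For $0\le h<M$, let $Y_h$ be the sum of independent $\Bin(h,f_0)$ and $\Bin(M-1-h,f_{\cB})$ variables. Applying (\ref{e:add}) to a channel of each type gives
\begin{equation}\label{e:incr}
\rho(h+1)-\rho(h)=f_0\delta\,\Prob(\Bin(h,f_0)<K)-y(f_{\cB}-f_0)\,\Prob(Y_h<K).
\end{equation}
At $h=K-1$, the right side is continuous in $\delta$, negative at $\delta=0$, and positive at $\delta=v_0$. Choose $\delta\in(0,v_0)$ at which it vanishes, and put
\[
\lambda=f_0\delta=y(f_{\cB}-f_0)\,\Prob(Y_{K-1}<K)>0 .
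\]
In particular $f_{\cB}>f_0$, so $\Prob(Y_h<K)$ is nondecreasing in $h$. The increment (\ref{e:incr}) is therefore nonnegative for $h\le K-1$, and at most $-\lambda\,\Prob(\Bin(h,f_0)\ge K)$ for $h\ge K-1$. By Chebyshev's inequality, the last probability is at least $1/2$ for $h\ge h_1=\lceil4K/b\rceil$. So $\rho$ is maximal at $h=K$, we have a base instance in the sense of Appendix \ref{p:homlow}, and
\begin{equation}\label{e:penalty}
r_\emptyset^*-r_\emptyset(\cM)\ge\frac\lambda2\big(|\cM\cap\cA|-h_1\big)\qquad\text{for every }\cM .
\end{equation}

We also need a lower bound on $\lambda$. If $\delta\ge\min\{v_0,b\Gamma\}/2$, then $\lambda=f_0\delta\ge b^2v_0\Gamma/2$. Otherwise $y\ge v_0/2$ and $f_{\cB}-f_0\ge\Gamma-\delta/b\ge\Gamma/2$. In both cases
\begin{equation}\label{e:lambda}
\lambda\ge\frac{b^2}4\,v_0\Gamma\,\Prob(Y_{K-1}<K).
\end{equation}

\emph{Step 2: from the penalty to regret.} We claim that, for any constant $c_2>0$,
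\begin{equation}\label{e:claim}
t\ge N\ \text{ and }\ \lambda\ge c_2v_0\sqrt{Nv_0/t}\quad\Longrightarrow\quad R^*(t)\ge c\sqrt{NKv_0t},
\end{equation}
where $c$ may depend on $c_2$. Take $\epsilon=c_3\sqrt{Nv_0/(Kt)}$, with $c_3\le c_0$ to be chosen. Then $\epsilon\le c_0$ and $K\epsilon t=c_3\sqrt{NKv_0t}$.

Fix a rule. If its regret exceeds $K\epsilon t$ on some instance $H$ with $|H|=K-1$, the claimed bound holds for it. Otherwise (\ref{e:loss}) and (\ref{e:penalty}) give, for every such $H$,
\[
\frac\lambda2\Big(\sum_{i\in\cA}E_H[T_i]-h_1t\Big)-\frac{K\epsilon t}6\le K\epsilon t .
\]
So $\sum_{i\in\cA}E_H[T_i]\le mt$ with $m=h_1+3K\epsilon/\lambda\le CK/v_0$, where $C$ does not depend on $c_3$. For small enough $c_3$, condition (\ref{e:info}) holds. Lemma \ref{l:test} then gives regret at least $bK\epsilon t/8$, which proves (\ref{e:claim}).

\emph{Step 3: part (a).} If $L(t)<K$, then $\Psi(t)\le2\Psi_0$, and Theorem \ref{t:homlow} applies. So assume $L(t)\ge K$, which implies $t\ge t_0\ge N$. Put
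\[
v_0=\frac{c_0}M\min\{L(t),M\}.
\]
Let $\cA$ use the detector with the larger false-alarm probability. The detection probabilities are equal, so (\ref{e:phi}) gives
\[
\Gamma=\varphi_{\cA}(v_0)\varphi_{\cB}(v_0)\,v_0\Big(\frac1{1-P_f^{\cA}}-\frac1{1-P_f^{\cB}}\Big)\ge cv_0 .
\]
Each of the $M-1$ indicators in $Y_{K-1}$ can be generated as the maximum of a Bernoulli$(b)$ variable and an independent Bernoulli variable with mean $(f_i-b)/(1-b)\le\theta_i\le v_0$. Since $2Mv_0\le L(t)/2$, it follows that
\[
\Prob(Y_{K-1}<K)\ge\pi(1-v_0)^M\ge\pi e^{-2Mv_0}\ge\pi e^{-L(t)/2}=\sqrt{NM/t}.
\]
By (\ref{e:lambda}) and $Mv_0\ge c_0$, we get $\lambda\ge cv_0^2\sqrt{NM/t}\ge cv_0\sqrt{Nv_0/t}$. Hence (\ref{e:claim}) gives
\[
R^*(t)\ge cK\sqrt{t\,\frac NK\min\Big\{1,\frac{L(t)}M\Big\}}.
\]
Since $K+L(t)\le2L(t)$, this accounts for the first term of (\ref{e:Psi}). Theorem \ref{t:homlow} accounts for the second, and part (a) follows.

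\emph{Step 4: part (b).} By (\ref{e:phi}), the functions $1/\varphi$ of two distinct detectors are distinct affine functions. They therefore differ at some $v_0\in\{c_0/2,c_0\}$, and we label the detectors so that $\Gamma>0$. By (\ref{e:basic}), $\Prob(Y_{K-1}<K)\ge\Prob(Y_{K-1}=0)\ge(\gamma/2)^M$. Thus (\ref{e:lambda}) gives $\lambda\ge e^{-CM}$. For $t\ge N/\lambda^2$, the hypothesis of (\ref{e:claim}) holds with $c_2=1$, and so $R^*(t)\ge c\sqrt{NKt}$.

\end{document}
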